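# The Price of the Normalizing Constant in Sequential Goodness-of-fit Testing of Lattice Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein tests assess a model without computing its normalizing constant. We determine what this costs for Ising models with $d$ spins on the periodic square lattice, when the null and the alternative have couplings in $[-\varepsilon,\beta]$ and fields in $[-\varepsilon,\varepsilon]$. At a fixed level and a fixed total variation separation, the optimal worst-case expected stopping time is $\tilde\Theta(\sqrt d)$ at every temperature. If $\beta$ is below Onsager's critical value and $\varepsilon$ is small enough, a Stein betting test attains this rate in linear time per observation. If $\beta$ is above the critical value, then for every $\varepsilon>0$ the same test stops after $\tilde O(d^{3/2})$ observations, and no polynomial-time test improves the exponent $3/2$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. We also determine the dependence on the level and on Bhattacharyya separations larger than one.

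## 1. Introduction

A goodness-of-fit test decides whether observations from an unknown distribution $q$ are compatible with a target $p$. For many targets, both normalizing and sampling are intractable. Kernel Stein discrepancies require neither operation (Liu et al., 2016; Chwialkowski et al., 2016; Yang et al., 2018).

Zhou & Liu (2024) turned these discrepancies into sequential tests, whose sample size adapts to the difficulty of the problem. Their main example with an intractable normalizing constant is the Ising model on a periodic square lattice. Their guarantees are expressed through the Stein discrepancy itself, which leaves two questions open. How many observations are lost by avoiding the normalizing constant? Could a different efficient test recover them? We answer both questions on that lattice.

**Problem Setup.** Let $E$ be the edge set of the torus $(\mathbb Z/\ell\mathbb Z)^2$, and let $d=\ell^2$. For $x\in\{\pm1\}^d$, put $S(x)=((x_i)_i,(x_ix_j)_{ij\in E})\in\{\pm1\}^{3d}$. The Ising model with fields and couplings $\theta=(h,J)$ is
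$$p_\theta(x)=e^{\langle\theta,S(x)\rangle}/\mathcal Z(\theta).$$
Fix $0<\varepsilon\le\beta$. Let $\mathcal I$ be the class of models with $-\varepsilon\le J_{ij}\le\beta$ and $|h_i|\le\varepsilon$.

The test receives the parameters of $p\in\mathcal I$ and an i.i.d. stream $X_1,X_2,\dots$ from an unknown $q\in\mathcal I$. It rejects $H_0:q=p$ at a stopping time $\tau$, and has level $\alpha$ if $\mathbb P_p(\tau<\infty)\le\alpha$. We measure separation by the Bhattacharyya distance
$$B(p,q)=-\log\sum_x\sqrt{p(x)q(x)},$$
which satisfies $1-e^{-B}\le \mathrm{TV}\le\sqrt{2B}$. Throughout, $\alpha\le1/20$ and
$$L=\log(1/\alpha),\qquad \Gamma(L)=\sqrt{dL}+L,\qquad \beta_c=\tfrac12\log(1+\sqrt2).$$
The positive constants $c,C$ depend only on $\beta$ and $\varepsilon$, and $d$ is assumed to exceed such a constant. A tilde hides powers of $\log d$.

**Limitations of Efficient Tests.** Table 1 gives the optimal expected stopping time, in the worst case over $p,q\in\mathcal I$ with $B(p,q)\ge\kappa$.

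| | All tests | Polynomial-time tests |
|---|---|---|
| $\beta<\beta_c$ and $\varepsilon\le\varepsilon_0(\beta)$ | $1+\Gamma(L)/\kappa$ | $1+\Gamma(L)/\kappa$ |
| $\beta>\beta_c$ and any $\varepsilon$ | $1+\Gamma(L)/\kappa$ | $1+d\,\Gamma(L)/\kappa^2$ |

*Table 1.* Rates for $1\le\kappa\le d^{1-\delta}$ and $L\le\mathrm{poly}(d)$, for any fixed $\delta>0$. The bounds hold up to logarithmic factors, except the lower bound in the last cell. That bound assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, loses a factor $d^{\delta}$, and holds for infinitely many $d$.

One Stein test attains both entries of the last column. At constant level and separation, efficient tests in the second row need the cube of the optimal number of observations. The lower bound, Theorem 3.1, is our main result. It holds on one fixed planar graph, starts at that graph's physical critical point, and uses only a worst-case complexity assumption.

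### 1.1. Related Work

Sequential Stein tests follow the principle of testing by betting (Ville, 1939; Shafer, 2021; Shekhar & Ramdas, 2023). Martinez-Taboada & Ramdas (2025) allow unbounded Stein kernels, and Dombowsky et al. (2026) calibrate bets by Markov chain simulation.

Daskalakis et al. (2019) test Ising models of bounded degree with $\tilde O(d^2/\kappa^2)$ observations, for separation $\kappa$ in symmetrized Kullback–Leibler divergence. They allow an unknown graph and assume that the marginals of the null are given. They also prove a lower bound of order $\sqrt d$, which Proposition 2.3 adapts.

The closest hardness result is that of Bezáková et al. (2020). It requires the product of degree and coupling to be $\omega(\log d)$, whereas ours is constant. We use their idea of giving the null a second phase whose existence is hard to decide. Blanca et al. (2023) find a transition at the tree uniqueness threshold for arbitrary alternatives accessed by conditional sampling. Risteski & Vuong (2026) prove cryptographic hardness of learning to sample Ising models. Blanc et al. (2025) derive tradeoffs between time and samples in PAC learning from NP-hardness.

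Gadgets whose terminals are nearly independent given a phase are due to Sly (2010); see also Cai et al. (2016). Goldberg et al. (2015) construct planar gadgets at large activity. Lemma 3.2 gives a lattice gadget for every $\beta>\beta_c$. Encoding computation in planar Ising ground states goes back to Barahona (1982); see also De las Cuevas & Cubitt (2016).

## 2. Sequential Goodness-of-fit Testing on the Lattice

A *payoff* $e(g;x)\ge0$ has null expectation at most one for each vector $g$. Algorithm 1 learns a witness $v$ from one batch and bets on multiples of $v$ during the next. Under $H_0$, its wealth $\mathcal K_t$ is a nonnegative supermartingale starting at one. Ville's inequality therefore gives level $\alpha$.

> **Algorithm 1** Betting in epochs
>
> **Input:** level $\alpha$, a witness rule, a payoff $e$.
>
> For each $k\ge1$ and each stake $\lambda\in\{2^{-j}:0\le j\le\log_2d\}$, give account $(k,\lambda)$ the capital $[k(k+1)(1+\lfloor\log_2d\rfloor)]^{-1}$. Let $\mathcal K_t$ be the total capital.
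>
> **for** $k=1,2,\dots$, with $n=\lceil1.2^k\rceil$, **do**
> 1. Read $n$ observations and compute a witness $v$ from them.
> 2. For each of the next $n$ observations $X_t$, multiply every account $(k,\lambda)$ by $e(\lambda v;X_t)$. Reject and stop if $\mathcal K_t\ge1/\alpha$.

Below, $p=p_\theta$ and $q=p_{\theta'}$ are distinct members of $\mathcal I$. We write $B=B(p,q)$ and $\bar\Gamma=\Gamma(L+\log\log(d+1/B))$.

**Stein Payoff.** Let $m_i(x)=h_i+\sum_{j\sim i}J_{ij}x_j$ and $\phi_i(x)=(1,(x_j)_{j\sim i})\in\{\pm1\}^5$. Define
$$\xi_p(x)=\big((x_i-\tanh m_i(x))\,\phi_i(x)\big)_i,\qquad e(g;x)=\exp\big(\langle g,\xi_p(x)\rangle-8\|g\|^2\big).\tag{1}$$
The norm $\|\mathbb E_q\xi_p\|$ is a discrete kernel Stein discrepancy, built from the Gibbs sampler and a linear kernel on each neighborhood. Lemma A.2 shows that (1) is a payoff. The witness is the batch mean of $\xi_p$.

**Theorem 2.1.** *With the Stein payoff, Algorithm 1 has level $\alpha$ and uses $O(d)$ arithmetic operations per observation. Moreover:*

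1. *For all $\beta$ and $\varepsilon$, we have $\mathbb E_q\tau\le C(1+d\,\bar\Gamma/B^2)$.*
2. *For each $\beta<\beta_c$ there is $\varepsilon_0(\beta)>0$ such that $\mathbb E_q\tau\le C(1+\bar\Gamma/B)$ whenever $\varepsilon\le\varepsilon_0(\beta)$.*

**Normalized and Simulated Payoffs.** A test that can evaluate $\mathcal Z$, or draw a fresh $Y\sim p$ in each round, may use
$$e_{\rm norm}(g;x)=\frac{e^{\langle g,S(x)\rangle}\mathcal Z(\theta)}{\mathcal Z(\theta+g)},\qquad e_{\rm sim}(g;x)=\frac{2}{1+e^{-\langle g,S(x)-S(Y)\rangle}}.\tag{2}$$
Both have null expectation one, the second by exchangeability. For both, the witness is $v=\hat\theta-\theta+10\sigma G$. Here $G$ is an independent standard Gaussian vector, and the estimator $\hat\theta$ and the number $\sigma^2=C/n$ come from Lemma A.4.

**Theorem 2.2.** *For all $\beta$ and $\varepsilon$, Algorithm 1 has level $\alpha$ with either payoff in (2). Moreover:*

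1. *With $e_{\rm norm}$, we have $\mathbb E_q\tau\le C(\log d+\bar\Gamma/B)$.*
2. *With $e_{\rm sim}$, we have $\mathbb E_q\tau\le C\,\bar\Gamma/\min(B,1)$.*

*Proof sketch.* About $\sqrt d$ observations are too few to learn $\theta'$, but they give an almost unbiased estimate. At stake $\lambda$, the signal earns order $\lambda B$ per round with $e_{\rm norm}$. The estimation noise costs only order $\lambda^2d/n$, however strongly the spins are correlated. Optimizing over $\lambda$ gives the rate. Appendix A.1 has the details. □

For the homogeneous zero-field ferromagnet used by Zhou & Liu (2024), the draws $Y$ can be generated to exponentially small error in polynomial time (Guo & Jerrum, 2018). Over the whole class, the rate of Theorem 2.2(1) is optimal up to logarithms.

**Proposition 2.3.** *For every level-$\alpha$ test and every $0<\kappa\le cd$, there are $p,q\in\mathcal I$ with $B(p,q)\ge\kappa$ and $\mathbb E_q\tau\ge c\,\Gamma(L)/\kappa$.*

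## 3. Limits of Polynomial-time Tests

An *$N$-sample circuit* is a randomized Boolean circuit that reads $\theta$ and $N$ observations, and decides whether to reject. The entries of $\theta$ are multiples of $2^{-d}$, and the size of the circuit includes its inputs. It has level $\alpha$ if its null rejection probability is at most $\alpha$ for every such $p_\theta\in\mathcal I$.

**Theorem 3.1.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix $\beta>\beta_c$, $0<\varepsilon\le\beta$, $\delta\in(0,1)$ and $A\ge1$. For infinitely many $\ell$, the following holds. Let*
$$1\le\kappa\le d^{1-\delta},\qquad \alpha\le1/20,\qquad N\le d^{1-\delta}\,\Gamma(L)/\kappa^2 .$$
*For every level-$\alpha$ $N$-sample circuit of size at most $d^A$, there are $p,q\in\mathcal I$ with $B(p,q)\ge\kappa$ on which it rejects with probability less than $1/2$. The models $p$ and $q$ differ only in their fields.*

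Consider a sequential test that spends time polynomial in $(d,t,L)$ on round $t$, with $L\le\mathrm{poly}(d)$. The event $\{\tau\le N\}$ is then computed by a circuit of polynomial size. Thus the test has $\mathbb E_q\tau\ge\frac12d^{1-\delta}\Gamma(L)/\kappa^2$ on some pair, which completes Table 1.

**Patches as Spins.** The construction needs interactions much stronger than $\beta$. We obtain them by letting a large square patch act as one spin.

**Lemma 3.2.** *Let $\beta>\beta_c$. For all $K,n\ge1$, there is a box $\{0,\dots,M\}^2$ with $M\le C(K+n)^3$ and with $K$ terminals at the same positions on each side, such that the following holds. Under the zero-field Ising model on the box, with coupling $\beta$ and free boundary, the law of the terminal spins is pointwise within a factor $1\pm e^{-n}$ of*
$$\frac12\sum_{z=\pm1}\ \prod_{t}\frac{1+\vartheta_tzx_t}{2},\tag{3}$$
*for some numbers $\vartheta_t\in[c,1-c]$.*

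*Proof sketch of Theorem 3.1.* We divide the torus into $b\approx d$ blocks. Each block stores two Boolean formulas. It can switch on only by holding a satisfying assignment of one of them, and strong interactions tie the switches together.

Suppose exactly one formula in each block is satisfiable, and let $y_i=\pm1$ indicate which. The null then has a dominant "on" phase. Fields of size about $\kappa/b$, with signs $y_i$, suppress that phase and produce an alternative at distance $\kappa$.

Observations from this alternative show only the "off" phase, weakly tilted by $y$. To a small circuit, the formulas look unsatisfiable and $y$ looks random. Detecting such a random tilt takes about $b(\sqrt{bL}+L)/\kappa^2$ observations. Appendix A.2 has the details. □

The complexity assumption cannot be weakened.

**Proposition 3.3.** *If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the conclusion of Theorem 3.1 fails for $\delta=1/2$ and some $A$.*

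## 4. Conclusion

For nearly ferromagnetic models on the square lattice, Onsager's critical point decides whether avoiding the normalizing constant costs observations. For $\beta<\beta_c$ the cost is at most logarithmic. For $\beta>\beta_c$ it is a factor of about $d$ at constant separation, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. On both sides, a Stein betting test has the best exponent among efficient tests.

These are worst-case statements, and the hard nulls are inhomogeneous. We have not determined the efficient rate at $\beta=\beta_c$, for $\beta<\beta_c$ with strong negative couplings, or for $\beta>\beta_c$ with vanishing separation.

## Impact Statement

This work is theoretical, and we foresee no direct societal risk.

## A. Proofs

### A.1. Proofs for Section 2

Write $\Delta=\theta'-\theta$. We use two elementary facts. The torus has a proper coloring with three colors. Under any model in $\mathcal I$, each spin takes each value with conditional probability at least $c$, given all other spins.

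**Proof of Theorem 2.1.** Put $s=\|\Delta\|^2$, and let $m_i'$ be the local fields of $q$. Write $m_i'-m_i=\langle D_i,\phi_i\rangle$, so that $s\le\|D\|^2\le2s$. We have $\xi_p=\xi_q+\zeta$, where
$$\zeta_i=(\tanh m_i'-\tanh m_i)\phi_i,\qquad\|\zeta\|^2\le50s .$$
Let $\mu=\mathbb E_q\xi_p=\mathbb E_q\zeta$. The local fields are bounded, and every pattern of four neighbors has probability at least $c$. Hence
$$\langle D,\mu\rangle\ge c\sum_i\mathbb E_q\langle D_i,\phi_i\rangle^2\ge c\|D\|^2,$$
which gives $cs\le\|\mu\|^2\le50s$.

By Lemma A.2, $\Sigma=\mathrm{Cov}_q(\xi_p)\preceq32I+2\mathbb E_q\zeta\zeta^\top$. Thus $\|\Sigma\|_{\rm op}\le C(1+s)$ and $\operatorname{tr}\Sigma^2\le C(d+s^2)$. Also $\operatorname{tr}\Sigma\le20d$.

Let $v,v'$ be the means of $\xi_p$ over the two batches of an epoch. Then $\mathbb E\langle v,v'\rangle=\|\mu\|^2$. If $n\ge C(1+\sqrt d/s)$, then
$$\operatorname{Var}\langle v,v'\rangle=\frac{2\mu^\top\Sigma\mu}{n}+\frac{\operatorname{tr}\Sigma^2}{n^2}\le\frac{\|\mu\|^4}{16}.$$
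By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have both $\langle v,v'\rangle\ge\|\mu\|^2/2$ and $\|v\|^2\le4(\|\mu\|^2+20d/n)$. On this event, the logarithmic gain at stake $\lambda$ is
$$n\big(\lambda\langle v,v'\rangle-8\lambda^2\|v\|^2\big)\ge c\lambda ns-C\lambda^2(ns+d).$$
The grid contains a stake within a factor two of a small constant times $\min(1,ns/d)$. That stake gains at least $c\min(ns,n^2s^2/d)$, so Lemma A.1 applies with $n_0=C$.

It remains to bound $s$ from below. Jensen's inequality gives
$$B\le\tfrac12\mathrm{KL}(p\|q)\le\|\Delta\|_1\le\sqrt{3ds},$$
which proves claim 1. Under the assumptions of claim 2, Lemma A.3 gives $s\ge cB$. □

**Proof of Theorem 2.2.** Put $s=B$ for $e_{\rm norm}$ and $s=\min(B,1)/20$ for $e_{\rm sim}$. Consider an epoch with $n\ge C(\log d+\sqrt d/s)$. Let $F(g)$ be the sum of $\log e(g;X_t)$ over its second batch. The function $F$ is concave, vanishes at zero, and is $2n$-Lipschitz in the $\ell_1$ norm.

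*Signal.* We claim that $\mathbb Ee^{-F(\Delta)/2}\le e^{-ns}$. For $e_{\rm norm}$ this holds because $e_{\rm norm}(\Delta;\cdot)=q/p$.

For $e_{\rm sim}$, the payoff at $\Delta$ is the likelihood ratio of $q\otimes p$ to $\frac12(q\otimes p+p\otimes q)$. Use the inequality $|\sqrt a-\sqrt{(a+a')/2}|\ge|\sqrt a-\sqrt{a'}|/4$. It shows that the Bhattacharyya coefficient of these two laws is at most $1-(1-e^{-2B})/16\le e^{-s}$, as required.

Markov's inequality now gives $F(\Delta)\ge ns$ with probability at least $0.95$. On that event, concavity gives $F(\lambda\Delta)\ge\lambda ns$ for every stake.

*Noise.* By Lemma A.4, except with probability $0.05$,
$$v=\Delta+\mathsf b+z,\qquad\|\mathsf b\|_1\le s/4,\qquad z=w+10\sigma G.$$
The vector $z$ is independent of $F$, and $\mathbb Ee^{\langle u,z\rangle}\le e^{C\|u\|^2/n}$ for all $u$. Fix a stake $\lambda$ and write
$$F(\lambda\Delta+\lambda z)=F(\lambda\Delta)+\lambda\langle\nabla F(\lambda\Delta),z\rangle-R,\qquad R\ge0 .$$
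For every fixed $u$, we have $\mathbb E|\langle u,w\rangle|\le\sigma\|u\|$. The Gaussian term therefore ensures that
$$\mathbb P(\langle u,z\rangle\ge0)\ge\frac12-\frac1{10\sqrt{2\pi}}\ge0.46 .$$

For $e_{\rm norm}$, Jensen's inequality and $\|S\|^2=3d$ give
$$\mathbb ER=n\,\mathbb E_z\log\mathbb E_{p_{\theta+\lambda\Delta}}e^{\lambda\langle z,S\rangle}\le C\lambda^2d .$$
For $e_{\rm sim}$, we have $R\le\frac{\lambda^2}8\sum_t\langle z,S(X_t)-S(Y_t)\rangle^2$, which gives the same bound. After enlarging $C$, we get $R\le C\lambda^2d$ with probability at least $0.95$.

Combining these events, with probability at least $1/4$,
$$F(\lambda v)\ge\lambda ns/2-C\lambda^2d .$$
Choose $\lambda$ as in the previous proof, and apply Lemma A.1 with $n_0=C\log d$. □

**Proof of Proposition 2.3.** Let $p$ be uniform. For $y\in\{\pm1\}^d$, let $q_y$ have fields $\eta y_i$ and no couplings. Then $B(p,q_y)=\frac d2\log(1+\tanh^2(\eta/2))$. This is at least $\kappa$ for $\eta=C\sqrt{\kappa/d}$, and $\eta\le\varepsilon$ if $\kappa\le cd$.

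For uniform $y$, the likelihood ratio of $\mathbb E_yq_y^{\otimes N}$ to $p^{\otimes N}$ has second moment at most
$$\cosh(N\eta^2)^d\le\exp\big(d\min(N^2\eta^4,N\eta^2)\big).$$
For $N=\lfloor c\,\Gamma(L)/\kappa\rfloor$, this is at most $e^{L/10}$. Cauchy–Schwarz gives $\mathbb E_y\mathbb P_{q_y}(\tau\le N)\le\alpha^{0.45}<1/2$. Hence $\mathbb E_{q_y}\tau\ge(N+1)/2$ for some $y$. □

### A.2. Proofs for Section 3

**Proof of Lemma 3.2.** We use the random-cluster representation described in (F3) of Appendix A.4. Its dual is subcritical. By (F1) and comparison of boundary conditions, we have the following estimate.

(D) Suppose the square of radius $j$ around a dual vertex lies in the box. Whatever the states of the edges outside that square, the vertex is dual-connected to distance $j$ with probability at most $Ce^{-cj}$.

*Step 1: pillars.* Place the origin at a boundary point, with its side along the horizontal axis. A *pillar of height $r$* is an open path in $[-r,r]\times[0,r]$ from the origin to the top. Suppose the window $[-2r,2r]\times[0,2r]$ lies in the box. We claim that a pillar exists with probability at least $c$, whatever the states of the edges outside the window.

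If there is no pillar, a dual-open path separates the origin from the top of the rectangle. It ends beyond the bottom, left or right side, and crosses some edge $e_j=\{(0,j),(0,j+1)\}$ with $j<r$. A dual vertex next to $e_j$ is then dual-connected to distance $\lfloor j/2\rfloor$.

By (D), there is a constant $j_0$ such that, with probability at least $1/2$, no such connection occurs for $j_0<j<r$. This event is increasing. So is the event that all $e_j$ with $j\le\min(j_0,r-1)$ are open, which has probability at least $c$. Together they force a pillar, and the FKG inequality proves the claim.

*Step 2: arches.* Center the coordinates at a terminal $t$. For even $r$, let $D_t(r)=[-10r^2,10r^2]\times[0,2r]$. Let $A_t(r)$ be the event that there are:

- a pillar of height $r$ inside $[2r^2,9r^2]\times[0,r]$;
- a pillar of height $r$ inside the mirror image of that rectangle;
- an open left–right crossing of $[-9r^2,9r^2]\times[r/2,r]$.

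Each side has room for $r$ disjoint windows from Step 1. If the crossing is absent, a dual path crosses its strip vertically, and (D) bounds the probability of this. Hence $A_t(r)$ has probability at least $1-Ce^{-cr}$, whatever the states of the edges outside $D_t(r)$. On $A_t(r)$, the three paths contain an open *arch*, meaning a path from the side of the box back to that side. This arch encloses $(-2r^2,2r^2)\times[0,r/2)$.

Take $M=3000r^2(K+1)$, and place the terminals at the interior multiples of $3000r^2$ along each side. The regions $D_t(10r)$ are then disjoint.

*Step 3: independence.* Let $G_t$ be the event that $t$ is connected inside $D_t(r)$ to its top, left or right side. Put $\vartheta_t=\mathbb P(G_t)$. A pillar of height $2r$ at $t$ implies $G_t$, and closing the three edges at $t$ prevents it. Thus $\vartheta_t\in[c,1-c]$.

Let $\omega,\omega'$ be two states of the edges outside $D_t(10r)$. Given $\omega$, condition on the outermost open arch in $D_t(10r)$ that encloses $D_t(r)$. The law beneath it is the random-cluster law with the arch wired and the side of the box free. This law stochastically dominates the law of the same edges given $\omega'$. Since $G_t$ is increasing, Step 2 gives
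$$\mathbb P(G_t\mid\omega)\ge(1-Ce^{-cr})\,\mathbb P(G_t\mid\omega').$$
The indicators of the events $G_t$ are therefore within total variation $CKe^{-cr}$ of independent indicators.

*Step 4: one common cluster.* For each side, consider the strip of points at distance between $r/2$ and $r$ from it, and at least $r/2$ from the other sides. By (D), all four strips have open lengthwise crossings, except with probability $CMe^{-cr}$. These crossings belong to one cluster, which meets every pillar appearing in an event $A_t(r)$.

Suppose that these crossings exist and that all the events $A_t(r)$ occur. If $G_t$ occurs, its path meets the arch, so $t$ belongs to the common cluster. Otherwise the cluster of $t$ stays in $D_t(r)$ and contains no other terminal.

Assigning independent signs to the clusters now gives (3), up to total variation $CMe^{-cr}$. Every probability in (3) is at least $c^{4K}$. Taking $r$ to be a large constant times $K+n$ gives the pointwise bound. □

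**Proof of Theorem 3.1.** Let $n$ be a large formula length supplied by Lemma A.5, for an exponent $k$ fixed in Step 5. Set $\ell=n^a$ for a large integer $a$. All $o(1)$ terms refer to $n\to\infty$, uniformly in $\kappa$, $\alpha$ and $N$.

Suppose that a circuit as in the theorem rejects with probability at least $1/2$ on every admissible pair. Since $N\le d^A$, we have $Nde^{-n}=o(1)$.

Let $m$ be as in Lemma A.6. Put $\Lambda=m^2+n+3$ and $K'=\lceil C_1\Lambda\rceil$, where $C_1$ is a large constant. A *patch* is the box of Lemma 3.2 with $K=2K'+1$. A *block* is an $m\times m$ array of patches, so its side is polynomial in $n$. For $a$ large in terms of $\delta$, the torus contains a square array of $b$ blocks with
$$b\ge d^{1-\delta/2},\qquad n\le d^{\delta/10}.$$
Put $\rho=(2\kappa+n)/b$, and note that $\rho=o(1)$.

*Step 1: a model with one spin per patch.* Give block $i$ a pair of formulas $u_i=(\varphi_i^+,\varphi_i^-)$ and the energy of Lemma A.6. Denote its marked spins by $z_i^\pm$. Order the blocks along a path that snakes through the array. Between each two consecutive blocks, choose one grid edge and call it a *joint*.

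Let $H_u(z)$ be the sum of the block energies plus the number of joints whose endpoints differ. For $y\in\{\pm1\}^b$, define
$$w_u(z)=\exp\Big(-\Lambda H_u(z)+\frac\rho2\sum_i(z_i^++z_i^-+2)\Big),$$
$$w_{u,y}(z)=w_u(z)\exp\Big(-\rho\sum_iy_i(z_i^+-z_i^-)\Big).$$
The state in which all blocks are off has weight one in both models.

Call $u$ *empty* if none of its formulas has a witness. Call $(u,y)$ *planted* if, for every $i$, the formula $\varphi_i^{y_i}$ has exactly one witness and $\varphi_i^{-y_i}$ has none. In the empty case, all-off is the only state with $H_u=0$. In the planted case there is one more, all-on. Its weight is $e^{\rho b}$ under $w_u$ and $e^{-\rho b}$ under $w_{u,y}$.

Let $w$ be $w_u$ in the empty case, or either $w_{u,y}$ or $\sqrt{w_uw_{u,y}}$ in the planted case. We claim that
$$\sum_{z:H_u(z)>0}w(z)\le4be^{-n}.\tag{4}$$
In each case, a block has at most two zero-energy states, each contributing a factor at most one. Every other state contributes at most $e^{1-\Lambda}$.

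Fix the set of blocks and joints with positive energy, and let $f\ge1$ be its size. The other blocks form at most $f+1$ runs along the path, each entirely on or entirely off. The total weight for this set is at most
$$2^{f+1}\big(2^{m^2}e^{1-\Lambda}\big)^f\le e^{-nf}.$$
Summing over nonempty sets gives at most $(1+e^{-n})^{2b}-1$, which proves (4).

*Step 2: realization on the lattice.* Let $\nu$ be the Ising law on one patch. For $z=\pm1$, define $\nu^z$ by drawing the terminals independently with means $\vartheta_tz$, and then drawing the other spins from $\nu$ given the terminals. By Lemma 3.2, $\nu$ is pointwise within a factor $1\pm e^{-n}$ of $(\nu^++\nu^-)/2$.

The weight $w_u$ is proportional to a nearest-neighbor Ising model on the grid of patches. Its couplings $\hat J$ and fields $\hat h$ are $O(\Lambda)$. Define a model on the torus as follows.

- Edges inside patches have coupling $\beta$.
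- For each $\hat J$, link $K'$ pairs of facing terminals $t,t'$, using couplings with $\vartheta_t\vartheta_{t'}\tanh J=\tanh(\hat J/K')$.
- For each $\hat h$, give $K'$ further terminals of the patch fields with $\vartheta_t\tanh h=\tanh(\hat h/K')$.
- All other parameters vanish.

For $C_1$ large, the links and fields have absolute value at most $\varepsilon$. Round all parameters toward zero to multiples of $2^{-d}$. This defines $p_u\in\mathcal I$.

In each marked patch, reserve an unused terminal at one fixed position. Denote these spins by $x_i^\pm$ and their common coefficient by $\vartheta$. Define $\eta$ by $\vartheta\tanh\eta=\tanh\rho$, so that $\eta\le C\rho\le\varepsilon$. Let
$$W_y(x)=-\eta\sum_iy_i(x_i^+-x_i^-),\qquad q_{u,y}\propto p_ue^{W_y}.$$
Then $q_{u,y}\in\mathcal I$, and it differs from $p_u$ only in its fields.

Let $U(x)$ be the sum of the unrounded link and field terms. Introduce the joint laws
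$$\tilde p(z,x)\propto e^{U(x)}\prod_{\text{patches }j}\nu^{z_j}(x_{(j)}),\qquad\tilde q\propto\tilde p\,e^{W_y},$$
where $x_{(j)}$ is the configuration on patch $j$. Their $x$-marginals are pointwise within a factor $1+O(de^{-n})$ of $p_u$ and $q_{u,y}$.

When $x$ is summed out, a link between patches with spins $z,z'$ contributes
$$\cosh J\,(1+\vartheta_t\vartheta_{t'}zz'\tanh J)\propto e^{\hat Jzz'/K'}.$$
The fields behave in the same way. The $z$-marginals of $\tilde p$ and $\tilde q$ are therefore exactly proportional to $w_u$ and $w_{u,y}$.

Let $P_u$ and $Q_{u,y}$ be the laws of $x$ under $\tilde p$ and $\tilde q$, given that $z$ is all-off. Let $\pi(u,y)$ be the probability that the circuit rejects when it receives the parameters of $p_u$ and $N$ observations from $Q_{u,y}$.

*Step 3: planted instances are rejected.* Let $(u,y)$ be planted. The ratio $\tilde q/\tilde p$ depends only on $x$, so the joint laws and their $x$-marginals have the same Bhattacharyya coefficient. Passing to the $z$-marginals can only increase this coefficient. By (4),
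$$e^{-B(p_u,q_{u,y})}\le2\,\frac{\sum_z\sqrt{w_uw_{u,y}}}{\sqrt{\sum_zw_u\,\sum_zw_{u,y}}}\le6e^{-\rho b/2}\le e^{-\kappa}.$$
Thus the pair is admissible. Also by (4), $\tilde q$ gives all-off probability $1-O(be^{-n})$. Hence $\mathrm{TV}(q_{u,y}^{\otimes N},Q_{u,y}^{\otimes N})=o(1)$, and
$$\pi(u,y)\ge0.45\quad\text{for planted }(u,y).\tag{5}$$

*Step 4: empty instances with random signs are seldom rejected.* Let $u$ be empty. By (4), $P_u\le(1+O(de^{-n}))p_u$ pointwise. The circuit therefore rejects with probability at most $(1+o(1))\alpha$ under $P_u^{\otimes N}$.

Under $P_u$, the spins $x_i^\pm$ are i.i.d. with mean $-\vartheta$. Put
$$\psi(t)=\mathbb E_{P_u}e^{t(x_i^+-x_i^-)}=1+(1-\vartheta^2)\sinh^2t .$$
For uniform $y$, the likelihood ratio of $\mathbb E_yQ_{u,y}^{\otimes N}$ to $P_u^{\otimes N}$ has second moment
$$\left(\frac{\psi(2\eta)^N+1}{2\psi(\eta)^{2N}}\right)^b\le\exp\big(Cb\min(N\eta^2,N^2\eta^4)\big).\tag{6}$$
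The first bound uses $1\le\psi(t)\le e^{Ct^2}$. For the second, $\psi(2\eta)\le\psi(\eta)^4e^{C\eta^4}$, so the bracket is at most $e^{CN\eta^4}\cosh(2N\log\psi(\eta))$.

Since $\eta\le C\kappa n/b$, the assumption on $N$ gives
$$N\eta^2\le Cn^2d^{-\delta/4}\big(\sqrt{L/b}+L/b\big)=o(1)\big(\sqrt{L/b}+L/b\big).$$
Thus (6) is $e^{o(L)}$, by its second bound if $L\le b$ and by its first otherwise. Cauchy–Schwarz gives
$$\mathbb E_y\pi(u,y)\le\alpha^{1/2-o(1)}\le1/4\quad\text{for empty }u.\tag{7}$$

*Step 5: a contradiction.* We first show that, for fixed $y$, the function $\pi(\cdot,y)$ is an average of deterministic circuits of size $d^{O(A)}$. The all-off state is computed from $u$ by a circuit of polynomial size.

Under $Q_{u,y}$, the terminals split into independent linked pairs and singletons. The law of each depends on at most two patch spins and one bit of $u$. The rest of each patch is drawn given its terminals, and spins outside patches are uniform.

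Make each of these draws from an independent uniform seed, and then fix all seeds for all $N$ observations. The configuration of a patch becomes a function of five patch spins and at most one bit of $u$. It can therefore be stored in a lookup table, as can each parameter of $p_u$. Fixing the random bits of the test as well gives the required circuits.

Now take $\mu_0,\mu_1$ from Lemma A.5. For $0\le j\le b$, define experiment $j$ by drawing $y$ uniformly and then drawing the formulas independently. Use $\mu_1$ for $\varphi_i^{y_i}$ with $i\le j$, and $\mu_0$ for all other formulas.

In experiment $0$, the input $u$ is empty and independent of $y$. In experiment $b$, the pair $(u,y)$ is planted. By (5) and (7), $\mathbb E\pi$ increases by at least $1/(5b)$ from some experiment $j-1$ to experiment $j$.

By averaging, we can fix $y$, all seeds and all formulas except $\varphi_j^{y_j}$ while preserving this increase. We obtain a circuit of size $n^{O(aA)}$ that distinguishes $\mu_1$ from $\mu_0$ with advantage at least $1/(5n^{2a})$. This contradicts Lemma A.5 when $k$ is large in terms of $a$ and $A$. □

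**Proof of Proposition 3.3.** Take $\kappa=1$ and $\alpha=1/20$. By Theorem 2.2, for any constant $C_2$, the wealth with payoff $e_{\rm norm}$ reaches $C_2/\alpha$ by some time $N=\tilde O(\sqrt d)$ with probability at least $3/4$.

Generate, truncate and round the witnesses using polynomially many bits. We can ensure that, with probability $0.99$, all of them are within $\ell_1$ distance $1/N$ of the exact ones. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then (F4) gives circuits of polynomial size that approximate each resulting payoff from below, within a factor $1+1/N$.

These changes preserve the supermartingale property. On the event above, they cost only an absolute constant factor in wealth, which we take as $C_2$. We obtain a level-$\alpha$ circuit with power at least $0.74$ and $N\le\sqrt d\,\Gamma(L)$. □

### A.3. Supporting Lemmas

**Lemma A.1.** *Let $s>0$ and $n_0\ge1$. Suppose that every epoch with $n\ge n_0+C\sqrt d/s$ has, with probability at least $1/4$, an account with logarithmic gain at least $c\min(ns,n^2s^2/d)$. Then*
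$$\mathbb E\tau\le C'\big(n_0+\Gamma(L_s)/s\big),\qquad L_s=L+\log\log(d+1/s).$$

*Proof.* Write $n=u\,\Gamma(L_s)/s$ with $u\ge1$. The stated gain is at least $cuL_s$. An account reaches $1/\alpha$ once its gain is
$$L+\log\big(k(k+1)(1+\log_2d)\big)\le C(L_s+\log u).$$
So each epoch with $n\ge n_*:=C(n_0+\Gamma(L_s)/s)$ forces rejection with probability at least $1/4$, independently of earlier epochs. Since $1.2\cdot\frac34<1$, summing the epoch lengths gives $\mathbb E\tau\le Cn_*$. □

**Lemma A.2.** *Every $q\in\mathcal I$ satisfies $\mathbb E_qe^{\langle g,\xi_q\rangle}\le e^{8\|g\|^2}$ for all $g$. In particular, $\mathbb E_q\xi_q=0$ and $\mathrm{Cov}_q(\xi_q)\preceq16I$.*

*Proof.* Let $T_V$ be the part of $\langle g,\xi_q\rangle$ contributed by a color class $V$. Given the other spins, its terms are independent and centered. The term at $i$ has range at most $2\sqrt5\|g_i\|$. Hoeffding's lemma gives $\mathbb Ee^{3T_V}\le\exp(\frac{45}2\sum_{i\in V}\|g_i\|^2)$. Apply Hölder's inequality to the three classes. □

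**Lemma A.3.** *If $\beta<\beta_c$ and $\varepsilon\le\varepsilon_0(\beta)$, then $\mathrm{KL}(p\|q)\le C\|\Delta\|^2$.*

*Proof.* Let $I(i,j)$ be the largest value of
$$|p(x_j=1\mid\omega,x_i=1)-p(x_j=1\mid\omega,x_i=-1)|$$
over assignments $\omega$ to sets of spins not containing $i$. Coupling one spin at a time shows that flipping $x_i$ changes the conditional law on a set $V$ by at most $\sum_{j\in V}I(i,j)$ in total variation.

Consider the square of radius $r$ around $j$, and suppose that $i$ lies outside it. Setting its negative couplings to zero changes probabilities, given its boundary, by $O(\varepsilon r^2)$. In the resulting ferromagnet, absorb the spins fixed by $\omega$ into the fields. Monotonicity, (F2), Griffiths' inequality and (F1) bound the effect of the remaining boundary spins on $x_j$ by $Ce^{-cr}$. The boundary has $8r$ sites, so
$$I(i,j)\le Cr\,(e^{-cr}+\varepsilon r^2)\max_{j':\,\|j'-j\|_\infty=r}I(i,j').$$
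Here the constants depend only on $\beta$. Choose $r$, and then $\varepsilon_0$, to make the prefactor at most $1/2$. Iteration gives $I(i,j)\le Ce^{-c\,\mathrm{dist}(i,j)}$.

Now reveal the spins in order. The Doob martingale increment of $\langle\Delta,S\rangle$ at site $i$ has range at most $R_i=C\sum_a|\Delta_a|e^{-c\,\mathrm{dist}(i,a)}$, where $a$ runs over sites and edges. Cauchy–Schwarz gives $\sum_iR_i^2\le C\|\Delta\|^2$. By Hoeffding's lemma,
$$\mathrm{KL}(p\|q)=\log\mathbb E_pe^{\langle\Delta,S-\mathbb E_pS\rangle}\le C\|\Delta\|^2.\qquad\square$$

The next estimator uses harmonic numbers in place of logarithms, a classical bias correction in entropy estimation.

**Lemma A.4.** *From $n\ge C$ observations of $p_{\theta'}\in\mathcal I$, one can compute an estimator $\hat\theta$ that equals $\theta'+\mathsf b+w$, except with probability $Cde^{-cn}$. Here $\mathsf b$ is deterministic with $\|\mathsf b\|_\infty\le Ce^{-cn}$. The vector $w$ satisfies $\mathbb Ee^{\langle u,w\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, with $\sigma^2=C/n$.*

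For smaller $n$, the algorithm uses $\hat\theta=\theta$.

*Proof.* Choose $\gamma>0$ so that every neighbor pattern, and every value of a spin given its neighbors, has probability at least $2\gamma$. Put $k=\lfloor\gamma n\rfloor$.

For a site $i$ and a neighbor pattern $a$, let $U$ count the positive values of $x_i$ among the first $k$ occurrences of $a$. Clip $U$ to the integers in $[\gamma k,(1-\gamma)k]$, and call the result $\bar U$. Estimate $m_i'(a)$ by
$$f(U)=\tfrac12(H_{\bar U}-H_{k-\bar U}),$$
where $H_j$ is the $j$th harmonic number. Use zero if there are fewer than $k$ occurrences. The probability that this happens for any $(i,a)$ is at most $Cde^{-cn}$.

For $U\sim\mathrm{Bin}(k,\pi)$, the identity $H_j=\int_0^1(1-t^j)/(1-t)\,dt$ gives
$$\mathbb E[H_U-H_{k-U}]=\int_{1-\pi}^{\pi}\frac{1-(1-t)^k}{t}\,dt=\log\frac\pi{1-\pi}+O(e^{-cn}).$$
Clipping changes the mean by $O(e^{-cn})$, so $\mathbb Ef(U)=m_i'(a)+O(e^{-cn})$. Also $|f(j+1)-f(j)|\le C/n$. By the bounded differences inequality, $f(U)-\mathbb Ef(U)$ is sub-Gaussian with variance proxy $C/n$.

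Form $\hat\theta$ from the identities
$$h_i'=\frac1{16}\sum_am_i'(a),\qquad J_{ij}'=\frac1{16}\sum_aa_jm_i'(a),$$
using one fixed endpoint of each edge. To define $\theta'+\mathsf b+w$, replace each missing estimate by its binomial mean, and let $w$ be the centered part of the result.

Fix a color class, and condition on all other spins in all observations. The centered estimates in that class are then independent and sub-Gaussian. Hölder's inequality over the three classes completes the proof. □

We encode formulas as $n$-bit strings. A *witness* is a satisfying assignment, padded with zeros to length $n$. The next lemma is the standard minimax argument behind hard-core distributions (Impagliazzo, 1995).

**Lemma A.5.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every $k$ and infinitely many $n$, there are distributions $\mu_0$ on formulas with no witness and $\mu_1$ on formulas with exactly one, such that every circuit $D$ of size $n^k$ satisfies*
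$$\mathbb E_{\mu_1}D-\mathbb E_{\mu_0}D\le n^{-k}.$$

*Proof.* Suppose this fails for some $k$ and all large $n$. The minimax theorem then gives a random circuit $D$ of size $n^k$ such that $\mathbb ED(\varphi_1)-\mathbb ED(\varphi_0)\ge n^{-k}$ whenever $\varphi_1$ has exactly one witness and $\varphi_0$ has none.

Average $O(n^{2k+1})$ independent copies and apply a threshold. By Hoeffding's inequality and a union bound over formulas, some choice of copies separates the two sets. By (F4), this implies $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

**Lemma A.6.** *There is $m=n^{O(1)}$ such that each pair $u=(\varphi^+,\varphi^-)$ has an energy function on the $m\times m$ grid with the following properties.*

1. *It takes nonnegative integer values. Up to an additive constant, it is a nearest-neighbor Ising energy with bounded coefficients. Only the fields depend on $u$, each through at most one bit.*
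2. *Its zero-energy states are one "off" state and one "on" state for each witness of $\varphi^+$ or of $\varphi^-$. The off state is computed from $u$ by a circuit of polynomial size.*
3. *All boundary spins are $-1$ in the off state and $+1$ in the on states.*
4. *There are two marked spins $z^+,z^-$. Among zero-energy states, $z^\pm=1$ exactly in those coming from a witness of $\varphi^\pm$.*

*Proof.* Take a NAND circuit whose inputs are $u$, a switch bit, a side bit and a string $w$. It accepts in two cases. In the first, the switch, the side bit and $w$ all vanish. In the second, the switch is one and $w$ is a witness of the formula selected by the side bit. The circuit also computes the two marked bits.

Draw this circuit on a grid of polynomial size, with the whole boundary belonging to the switch wire. Replace each crossing by a planar NAND crossover (McColl, 1981). Regard the sites as $0/1$ variables, and charge $(z-z')^2$ along each edge of a wire. At a gate with inputs $a,a'$ and output $o$, charge
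$$aa'+(3-2a-2a')(1-o).$$
This is zero for the correct output and a positive integer otherwise. It fits on a $2\times2$ square in which the output wire occupies two sites.

Finally, charge one for each input bit of $u$ with the wrong value, for a rejecting output, and for each unused site equal to one. The zero-energy states are exactly the accepting computations. Passing to $\pm1$ variables proves the lemma. □

### A.4. Auxiliary Results

Ville's inequality states that a nonnegative supermartingale starting at one reaches $1/\alpha$ with probability at most $\alpha$. We also use the following published results.

**(F1) Subcritical decay** (Onsager, 1944; Aizenman et al., 1987; Duminil-Copin & Tassion, 2016). Let $\beta<\beta_c$. In a square of radius $r$ with coupling $\beta$, zero field and plus boundary, the central spin has mean at most $Ce^{-cr}$. This mean equals the probability that the center is connected to the boundary in the wired random-cluster model.

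**(F2) Fields reduce boundary influence** (Ding et al., 2023). In a finite Ising model with nonnegative couplings, let $\langle\cdot\rangle_g$ denote expectation under the field $g$. For every field $g$, every field $h\ge0$ and every site $o$,
$$\langle x_o\rangle_{g+h}-\langle x_o\rangle_{g-h}\le\langle x_o\rangle_h-\langle x_o\rangle_{-h}.$$

**(F3) Random-cluster representation** (Grimmett, 2006). The zero-field Ising model is obtained by assigning independent uniform signs to the clusters of the random-cluster model with edge parameter $1-e^{-2\beta}$ and cluster weight two. Each edge is open with conditional probability bounded away from zero and one. The model satisfies the FKG inequality, the domain Markov property and monotonicity in boundary conditions. Its planar dual corresponds to the coupling $\beta^*$ with $\sinh2\beta\,\sinh2\beta^*=1$. In particular, $\beta>\beta_c$ implies $\beta^*<\beta_c$.

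**(F4) Isolation and counting.** If circuits of polynomial size separate formulas with exactly one witness from formulas with none, then $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Valiant & Vazirani, 1986). Every $\#\mathrm P$ function can be approximated within a factor $1+1/N$ in randomized time polynomial in $N$ and the input length, given an NP oracle (Stockmeyer, 1983). If $\mathrm{NP}\subseteq\mathrm{P/poly}$, such approximations are therefore computed on all inputs by circuits of polynomial size.
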